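\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VPF}{V_{\mathrm{PF}}}
\newcommand{\VGD}{V_{\mathrm{GD}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Asymptotic efficiency for Sobol' and Cramér-von Mises indices under sequential Pick-Freeze designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficiency bounds for Sobol', Cramér-von Mises and universal sensitivity indices are known for the Pick-Freeze design, which runs a code twice at each input and keeps only the outputs. We determine the bound when the design is optimised as well. After each run, the experimenter may draw a new input or return to any earlier one. The inputs may be unrecorded or partly recorded, and several indices may be estimated jointly. The exact local minimax constant is the value of an optimal stopping problem for exchangeable martingales. A single procedure attains it, in any dimension and without any regularity of the code. The new bound never exceeds the Pick-Freeze bound, and it is strictly smaller for both the Sobol' and the Cramér-von Mises index in non-degenerate linear Gaussian models. Even when no input is recorded, it can be smaller than the Pick-Freeze and Given-Data bounds by an arbitrarily large factor.
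\end{abstract}

\section{Introduction}

Global sensitivity analysis asks how much of the randomness of the output $Y=G(X,W)$ of a computer code is due to an input $X$, the remaining inputs $W$ being independent of $X$. The Sobol' index \cite{Sobol} answers in terms of variances and the Cramér-von Mises index \cite{DSS,GKL} in terms of distribution functions. The universal indices of \cite{FKL} contain both. Since runs of the code are expensive, an estimation method is naturally judged by its asymptotic variance for a given number $N$ of runs.

\medskip

Klein, Lagnoux, Nguyen and Rochet \cite{KLNR} computed the efficient influence functions of these indices for two designs. In the \textit{Pick-Freeze} setting, each input is run twice and only the pair of outputs is kept. Empirical estimators are then efficient, as first shown for the Sobol' index in \cite{Janon}. In the \textit{Given-Data} setting, one observes independent copies of $(X,Y)$, and efficient estimators are available when the conditional law of $Y$ can be estimated fast enough; see \cite{DS}, the references in \cite{KLNR}, and the recent work \cite{DH}. All these results compare estimators for a prescribed design. They do not say whether two runs per input is a good use of the budget.

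\medskip

Several works address the choice of the design. In \cite{SAS,Mazo}, a number of replications common to all inputs is tuned for a particular estimator. When the inputs are observed, one can use importance sampling and control variates \cite{DB}, and efficiency bounds over adaptive experiments with observed covariates are given by the Neyman allocation \cite{Armstrong,LS}. The Pick-Freeze setting is of a different nature because the input is latent. It is learnt only through its outputs, so the information brought by a run depends on the previous runs at the same input. The closest results that we know for latent problems concern mixtures of coins \cite{LV} and infinite-armed bandits \cite{WBHJT}. They determine sample complexities up to constant or logarithmic factors.

\medskip

In this paper, we find the exact efficiency bound $V$ over all sequential Pick-Freeze designs and all estimators, and we attain it (Theorem \ref{thm:main}). Any part of the input may be recorded. If $f$ is the Pick-Freeze influence function of \cite{KLNR}, then
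\[
\sqrt V=\max\big\{\E[f\cdot\gamma_2]\ :\ \E|\gamma_\tau|^2\le\E[\tau]\ \text{ for all bounded stopping times }\tau\big\},
\]
where $(\gamma_t)$ ranges over the martingales that are symmetric in the successive outputs at one input. The constraint bounds a Gittins index \cite{Gittins} whose reward is Fisher information. The gain can be large. For the Sobol' index of $Y=XW$ with $X\sim\mathcal N(0,1)$ and $W\sim\mathcal N(1,1)$, the Pick-Freeze and Given-Data bounds are $21/8$ and $9/8$ per run, whereas $V=3/8$ even though $X$ is never recorded.

\medskip

Some of the tools are borrowed. The reduction of a fully adaptive design to stopping rules for one unit appears, for coins, in \cite{LV}. The duality between unbiased estimators and information bounds goes back to \cite{Barankin}, and we use the van Trees inequality as in \cite{GL}. The main difficulty is that an extremal martingale need not be the score of any submodel, while a design may spend an unbounded number of runs on one input. Lemmas \ref{lem:key} and \ref{lem:cont} resolve this.

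\medskip

Section \ref{sec:indices} presents the indices and the designs. Section \ref{sec:background} introduces the notions of efficiency that we need and states the main theorem. The bound is established in Section \ref{sec:bound} and compared with the Pick-Freeze and Given-Data bounds in Section \ref{sec:compare}. The efficient procedure is built in Section \ref{sec:estim}.

\section{Sensitivity indices and sequential designs}\label{sec:indices}

All variables take values in standard Borel spaces. We write $P$ for the law of $(X,Y)$ and $K_x$ for the law of $G(x,W)$. A \textit{group} consists of an input $X$ and outputs $Y_t=G(X,W_t)$, $t\ge1$, where the $W_t$ are independent copies of $W$. The law of the Pick-Freeze pair $(Y_1,Y_2)$ is denoted by $P^{(2)}$, and $|\cdot|$ is the Euclidean norm.

\paragraph{Indices}
Given test functions $\chi_z$ and a probability measure $Q$, the associated index is $(\psi-\phi_2)/(\phi_1-\phi_2)$, where
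\[
\psi=\int\E[\chi_z(Y_1)\chi_z(Y_2)]\,dQ(z),\quad
\phi_1=\int\E[\chi_z(Y)^2]\,dQ(z),\quad
\phi_2=\int\E[\chi_z(Y)]^2\,dQ(z).
\]
For a known $Q$, this is a universal index. The choice $\chi_z(y)=y$ gives the Sobol' index, and $\chi_z(y)=\ind_{\{y\le z\}}$ gives the generalized Cramér-von Mises index. The latter becomes the Cramér-von Mises index when $Q$ is the unknown law of $Y$.

In each case, the three parameters are expectations of known functions of at most three independent Pick-Freeze pairs, one pair supplying $z$ if $Q$ is the law of $Y$. We therefore consider any parameter
\[
S(P)=\Phi(\mu(P))\in\R^d,\qquad \mu(P)=\E[\kappa(\xi_1,\dots,\xi_\nu)],
\]
where $\nu\ge2$, the $\xi_i$ are i.i.d.\ with law $P^{(2)}$, $\kappa$ is a known vector-valued function, and $\Phi$ is a known $C^2$ map on an open set $O$. Taking $d>1$ allows several indices to be estimated from the same runs. We may assume that $\kappa$ is symmetric in its $\nu$ arguments and within each pair.

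The model $\mathcal P$ is the set of all $P$ such that $\E|\kappa|^p<\infty$ for some $p>2$ and $\mu(P)\in O$. For Cramér-von Mises indices, this only says that the index is defined. For the Sobol' index, it also requires a moment of $Y$ of order larger than four.

\paragraph{The two classical bounds}
Let
\[
f(y,y')=\nu\,\Phi'(\mu(P))\big(\E[\kappa((y,y'),\xi_2,\dots,\xi_\nu)]-\mu(P)\big).
\]
This function is symmetric and centred, and we also write $f$ for $f(Y_1,Y_2)$. If the pair law under $P'$ has density $1+\delta$ with respect to $P^{(2)}$, expanding the product measure gives, as $\|\delta\|_\infty\to0$,
\begin{equation}\label{eq:expand}
S(P')=S(P)+\E[f\delta]+O(\|\delta\|_\infty^2).
\end{equation}
Conditionally on $X$, the Hoeffding decomposition of $f$ reads
\[
f=a(X)+\tfrac12\big(e(X,Y_1)+e(X,Y_2)\big)+f^\circ,
\]
with $a(X)=\E[f|X]$ and $e(X,Y_1)=2(\E[f|X,Y_1]-a(X))$. Put $s=\E[|e|^2\,|\,X]^{1/2}$ and $\zeta=\E|f^\circ|^2$. The efficient influence functions of \cite{KLNR} are $f$ in the Pick-Freeze setting and $a+e$ in the Given-Data setting. Counted per run, the corresponding bounds are
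\[
\VPF=2\E|f|^2=2\E|a|^2+\E[s^2]+2\zeta,\qquad \VGD=\E|a|^2+\E[s^2].
\]

\paragraph{Sequential designs}
Let $U$ be a given function of $X$, the \textit{recorded part} of the input. The Pick-Freeze setting corresponds to a constant $U$. Consider independent groups $i=1,2,\dots$ whose recorded parts $U_i$ are all available at no cost; in particular the law of $U$ is known. A \textit{design of budget $N$} repeats $N$ times the following operation: select a group and observe its next output. The selection is any measurable function of $(U_i)_{i\ge1}$, of the outputs already seen and of an independent random variable. An estimator is any function of these data. As in both designs of \cite{KLNR}, the variable $W$ is unobserved and is drawn afresh at each run.

\section{Asymptotic efficiency for sequential designs}\label{sec:background}

Consider one group and an independent uniform variable $\omega$ on $[0,1]$. Let $\G_t=\sigma(U,Y_1,\dots,Y_t)$ and $\F_t=\G_t\vee\sigma(\omega)$ for $t\ge0$. A \textit{rule} is an $(\F_t)$-stopping time $\tau\ge0$ with $\E[\tau]<\infty$. The value $\tau=0$ means that the group is discarded after seeing $U$. We denote by $\Sym_r$ the average over all permutations of $Y_1,\dots,Y_r$. By exchangeability, it is an orthogonal projection of $L^2(\G_r;\R^d)$.

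\medskip

An \textit{exchangeable martingale} is a square-integrable $\R^d$-valued $(\G_t)$-martingale $\gamma$ with $\gamma_0=0$ and $\Sym_t\gamma_t=\gamma_t$ for all $t$. Its \textit{information rate} is
\[
\Gamma(\gamma)=\sup_\tau\frac{\E|\gamma_\tau|^2}{\E[\tau]},
\]
over bounded rules with $\E[\tau]>0$. If $\Gamma(\gamma)<\infty$, then $(\gamma_{\tau\wedge t})_t$ is bounded in $L^2$ for every rule $\tau$, so optional stopping applies to all rules. Considering $\tau\ind_B$ for $B\in\sigma(U)$, we also get
\begin{equation}\label{eq:cond}
\E\big[|\gamma_\tau|^2\,\big|\,U\big]\le\Gamma(\gamma)\,\E[\tau|U].
\end{equation}
Let $\mathcal M$ be the set of exchangeable martingales with $\Gamma(\gamma)\le1$, and define
\begin{equation}\label{eq:V}
V=V(P)=\sup_{\gamma\in\mathcal M}\big(\E[f\cdot\gamma_2]\big)^2.
\end{equation}

Scores are examples of exchangeable martingales. A \textit{direction} is a pair of bounded $\R^d$-valued functions $(b,h)$ with $\E[b(X)|U]=0$ and $\E[h(X,Y)|X]=0$. For small $u\in\R^d$, it defines the submodel
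\[
dP_u(x,y)=(1+u\cdot b(x))(1+u\cdot h(x,y))\,dP(x,y)
\]
of $\mathcal P$, along which the law of $U$ is fixed. The complete and observed scores of a group after $t$ runs are
\[
\ell_t=b(X)+\sum_{j=1}^t h(X,Y_j),\qquad g_t=\E[\ell_t|\G_t].
\]
We set $\|h\|^2=\operatorname{ess\,sup}\E[|h|^2\,|\,X]$, and call the direction \textit{normalised} if $\Gamma(g)\le1$ and $\|h\|\le1$.

\medskip

Finally, let $\mathcal H=\bigcup_rL^2(\G_r;\R^d)$. Given a bounded rule $\tau$ and a square-integrable $\F_\tau$-measurable $T$, the pair $(\tau,T)$ is \textit{unbiased} for $\varphi\in\mathcal H$ if
\[
\Sym_r\big(\E[T|\G_r]-\varphi\big)=0
\]
for some $r$ such that $\tau\le r$ and $\varphi$ is $\G_r$-measurable. The same then holds for every larger $r$.

\begin{thm}\label{thm:main}
Let $P\in\mathcal P$.
\begin{enumerate}
\item The supremum in \eqref{eq:V} is attained, and
\begin{align}
V&=\inf\big\{\E[\tau]\,\E|T|^2:(\tau,T)\text{ unbiased for }f\big\}\label{eq:primal}\\
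&=\sup\big\{(\E[f\cdot g_2])^2:(b,h)\text{ normalised direction}\big\}.\label{eq:scores}
\end{align}
\item For every $\varepsilon>0$, there are a direction and constants $A,C$ such that every sequence of designs of budget $N$ and of estimators $\widehat S_N$ satisfies
\begin{equation}\label{eq:lam}
\liminf_{N\to\infty}\ \sup_{u\in[-A,A]^d}\E_{P_{u/\sqrt N}}\Big[\min\big(N|\widehat S_N-S(P_{u/\sqrt N})|^2,\,C\big)\Big]\ge V-\varepsilon.
\end{equation}
\item There is a sequence of designs of budget $N$ and of estimators $\widehat S_N$, not depending on $P$, such that for every direction and every bounded sequence $(u_N)$,
\[
\sqrt N\big(\widehat S_N-S(P_{u_N/\sqrt N})\big)\longrightarrow\mathcal N(0,\Sigma)\quad\text{in law under }P_{u_N/\sqrt N},
\]
where $\Sigma=\Sigma(P)$ has trace $V$. The procedure also estimates $V$ consistently.
\end{enumerate}
\end{thm}

For the procedure of item 3, the upper limit of the risk in \eqref{eq:lam} is at most $V$, whatever the direction, $A$ and $C$. Thus $V$ is the exact local asymptotic minimax constant. Items 1 and 2 are proved in Section \ref{sec:bound} and item 3 in Section \ref{sec:estim}. We begin with two elementary lemmas.

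\begin{lem}\label{lem:tail}
For every direction, every rule $\tau$ and every $r\ge0$, we have $g_\tau=\E[\ell_\tau|\F_\tau]$ and
\[
\E|g_\tau|^2\le\E|g_{\tau\wedge r}|^2+\E\big[\ind_{\{\tau>r\}}|\ell_r|^2\big]+\E\big[(\tau-r)_+\,\E[|h|^2|X]\big].
\]
The middle term tends to $0$ as $r\to\infty$. Moreover, $\Gamma(g)\le\|b\|_\infty^2+\|h\|^2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The process $\ell$ is a martingale with bounded increments for $\F_t\vee\sigma(X)$. As $\E[\tau]<\infty$, $\ell_{\tau\wedge r}$ converges to $\ell_\tau$ in $L^2$, which gives the limit of the middle term. The identity for $g_\tau$ holds on each event $\{\tau=t\}$. On $\{\tau\le r\}$ we have $g_\tau=g_{\tau\wedge r}$. By Jensen's inequality and orthogonality of increments,
\[
\E\big[\ind_{\{\tau>r\}}|g_\tau|^2\big]\le\E\big[\ind_{\{\tau>r\}}|\ell_\tau|^2\big]=\E\big[\ind_{\{\tau>r\}}|\ell_r|^2\big]+\E\big[(\tau-r)_+\,\E[|h|^2|X]\big].
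\]
The last claim follows by taking $r=0$.
\end{proof}

\begin{lem}\label{lem:hoeff}
Let $Z_1,\dots,Z_k$ be i.i.d.\ given $\Theta$, and let $M\in L^2$ be a function of $(\Theta,Z_1,\dots,Z_k)$ that is symmetric in the $Z_j$. Put $c=\E[M|\Theta]$ and $H(\Theta,Z_1)=\E[M|\Theta,Z_1]-c$. Then $\|H\|_2\le k^{-1/2}\|M\|_2$ and, for $t\le k$,
\[
\Big\|\E[M|\Theta,Z_1,\dots,Z_t]-c-\sum_{j\le t}H(\Theta,Z_j)\Big\|_2\le\frac tk\,\|M\|_2.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:hoeff}]
Write the Hoeffding decomposition $M=\sum_{I\subset\{1,\dots,k\}}M_I$ conditionally on $\Theta$ \cite[Section 11.4]{vdV}. Its terms are orthogonal and $\delta_j=\E|M_I|^2$ depends only on $j=|I|$, so $\E|M|^2=\sum_j\binom kj\delta_j$. The squares of the two quantities to be bounded are $\delta_1$ and $\sum_{j\ge2}\binom tj\delta_j$. It remains to use $\binom tj\le(t/k)^j\binom kj$.
\end{proof}

\section{The efficiency bound}\label{sec:bound}

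\subsection{Duality with unbiased estimation}

\begin{prop}\label{prop:dual}
Equality \eqref{eq:primal} holds, and some $\gamma^*\in\mathcal M$ satisfies $\E[f\cdot\gamma_2^*]=\sqrt V$. Set $\Sigma=\sqrt V\,\E[f\gamma_2^{*\top}]$. If $(\tau,T)$ is unbiased for $f$, with $c=\E[\tau]>0$ and $v=c\,\E|T|^2$, then in Frobenius norm
\begin{equation}\label{eq:cov}
\big|c\,\E[TT^\top]-\Sigma\big|\le\sqrt{v(v-V)}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
For $\varphi\in\mathcal H$, let $\|\varphi\|_*^2$ be the infimum of $\E[\tau]\E|T|^2$ over the pairs unbiased for $\varphi$. If $(\tau,T)$ is unbiased for $f$ and $\gamma\in\mathcal M$, the symmetry of $\gamma_r$ gives
\begin{equation}\label{eq:unb}
\E[f\gamma_2^\top]=\E[f\gamma_r^\top]=\E[T\gamma_r^\top]=\E[T\gamma_\tau^\top].
\end{equation}
Taking traces and using the Cauchy-Schwarz inequality, we get $V\le\|f\|_*^2$.

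Next, $\|\cdot\|_*$ is a seminorm. Homogeneity is clear. Let $(\tau_i,T_i)$ be unbiased for $\varphi_i$, with $c_i=\E[\tau_i]$ and $m_i=\E|T_i|^2$. Use $(\tau_1,T_1/\alpha)$ with probability $\alpha$ and $(\tau_2,T_2/(1-\alpha))$ otherwise. This pair is unbiased for $\varphi_1+\varphi_2$, and
\[
\inf_{0<\alpha<1}\big(\alpha c_1+(1-\alpha)c_2\big)\Big(\frac{m_1}\alpha+\frac{m_2}{1-\alpha}\Big)=\big(\sqrt{c_1m_1}+\sqrt{c_2m_2}\big)^2.
\]

By the Hahn-Banach theorem, there is a linear form $\Lambda$ on $\mathcal H$ with $|\Lambda|\le\|\cdot\|_*$ and $\Lambda(f)=\|f\|_*$. The rule $\tau=t$ shows that $\|\varphi\|_*\le\sqrt t\,\|\varphi\|_2$ on $L^2(\G_t;\R^d)$. On this space, $\Lambda(\varphi)=\E[\gamma_t^*\cdot\varphi]$ for a unique $\gamma_t^*$, and $\gamma^*$ is a martingale with $\gamma_0^*=0$. Since $\|\varphi-\Sym_t\varphi\|_*=0$, it is exchangeable. For a rule $\tau\le r$, the pair $(\tau,\gamma_\tau^*)$ is unbiased for $\varphi=\E[\gamma_\tau^*|\G_r]$, so
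\[
\E|\gamma_\tau^*|^2=\Lambda(\varphi)\le\big(\E[\tau]\,\E|\gamma_\tau^*|^2\big)^{1/2}.
\]
Hence $\gamma^*\in\mathcal M$ and $\E[f\cdot\gamma_2^*]=\|f\|_*$, which proves the first two claims.

Finally, let $\Delta=\sqrt c\,T-\sqrt{V/c}\,\gamma_\tau^*$. By \eqref{eq:unb}, $\E|\Delta|^2\le v-2V+V$ and $c\,\E[TT^\top]-\Sigma=\sqrt c\,\E[T\Delta^\top]$. This gives \eqref{eq:cov}.
\end{proof}

The bound on $\Delta$ shows that every nearly optimal $T$ is close to a multiple of $\gamma_\tau^*$. The stopped extremal martingale thus plays the part of the efficient influence function.

\subsection{From exchangeable martingales to scores}

\begin{lem}\label{lem:key}
Let $\gamma\in\mathcal M$, let $\tau$ be a rule and let $\varepsilon>0$. There is a direction with $\|h\|\le1$ and $\E|g_\tau-\gamma_\tau|^2\le\varepsilon$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\sigma$ be the rule that tosses a fair coin, and equals $1$ on heads and $\tau\vee1$ on tails. Since $\E|g_\tau-\gamma_\tau|^2\le2\E|g_\sigma-\gamma_\sigma|^2$, it suffices to treat $\sigma$.

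Set $\Theta=(U,K_X)$ and $n(\Theta)=\E[\sigma|\Theta]$. The outputs are i.i.d.\ given $\Theta$. By the law of large numbers, $\Theta$ is almost surely a function of $(U,Y_1,Y_2,\dots)$. Apply $\sigma$ repeatedly, with fresh randomisations, to cut the sequence of outputs into consecutive finite words $Z_1,Z_2,\dots$ These words are i.i.d.\ given $\Theta$, and the end of the $k$-th word is a rule with mean $k\E[\sigma]$.

View $\gamma$ as a function of $U$ and of a finite word, invariant under permutations of the letters, and put $M_k=\gamma(U,Z_1\cdots Z_k)$. Then $M_k$ is symmetric in the words and $\E|M_k|^2\le k\E[\sigma]$. For a word $z$, define
\[
A_k(\Theta,z)=\E[\gamma(U,zZ_2\cdots Z_k)|\Theta],\qquad c_k=\E[M_k|\Theta],\qquad H_k=A_k-c_k,
\]
with $A_k=0$ where the integral diverges. By Lemma \ref{lem:hoeff}, $\E|H_k(\Theta,Z_1)|^2\le\E[\sigma]$. Along a subsequence, the means $\bar H_m=m^{-1}\sum_{k\le m}H_k$ therefore converge weakly, in $L^2$ of the law of $(\Theta,Z_1)$, to some $H$ with $\E[H(\Theta,Z_1)|\Theta]=0$. Thanks to the coin, restriction to one-letter words is a bounded operator into $L^2$ of the law of $(\Theta,Y_1)$. Let $h$ be the restriction of $H$.

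\medskip

\textit{Step 1: $H$ is additive.} Fix $t\ge1$. We have $\E[M_{k+t-1}|\Theta,Z_1,\dots,Z_t]=A_k(\Theta,Z_1\cdots Z_t)$. Apply Lemma \ref{lem:hoeff} and restrict to the event that the first $t$ coins show heads. This event has probability $2^{-t}$ and is independent of $\Theta$ and of the outputs, so
\[
\Big\|A_k(\Theta,Y_1\cdots Y_t)-c_{k+t-1}-\sum_{j\le t}H_{k+t-1}(\Theta,Y_j)\Big\|_2\le2^{t/2}\,t\,\sqrt{\E[\sigma]/k}.
\]
Average over $k\le m$. The sums of $c_{k+t-1}-c_k$ and of $H_{k+t-1}-H_k$ telescope, and their $L^2$ norms are $O(\sqrt m)$ and $O(1)$ respectively. As $Z_1=Y_1\cdots Y_t$ on $\{\sigma=t\}$, we obtain
\[
\ind_{\{\sigma=t\}}\Big(\bar H_m(\Theta,Z_1)-\sum_{j\le t}\bar H_m(\Theta,Y_j)\Big)\longrightarrow0\quad\text{in }L^2.
\]
The left-hand side is a bounded linear function of $\bar H_m$. Passing to the weak limit for each $t$ yields
\begin{equation}\label{eq:add}
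H(\Theta,Z_1)=\sum_{j\le\sigma}h(\Theta,Y_j)\quad\text{a.s.}
\end{equation}

\textit{Step 2: $\|h\|\le1$.} Fix $t$ and an event $B$ determined by $(U,Z_1,\dots,Z_t)$, and let $\beta=\P(B|\Theta)$. For $k>t$, consider the rule that stops after $k$ words on $B$ and after $t$ words otherwise. Since $\gamma\in\mathcal M$,
\[
\E\big[\ind_B|M_k|^2\big]\le t\,\E[\sigma]+(k-t)\E[\beta\,n(\Theta)].
\]
By symmetry and the Cauchy-Schwarz inequality,
\begin{align*}
\E\big[\ind_BM_k\cdot H(\Theta,Z_{t+1})\big]
&=\E\Big[\ind_BM_k\cdot\frac1{k-t}\sum_{j=t+1}^kH(\Theta,Z_j)\Big]\\
&\le\Big(\frac{t\,\E[\sigma]}{k-t}+\E[\beta\,n(\Theta)]\Big)^{1/2}\E\big[\beta|H|^2\big]^{1/2}.
\end{align*}
By Lemma \ref{lem:hoeff} with $t+1$ words, and because $H$ is centred given $\Theta$, the left-hand side equals $\E[\beta\,H_k\cdot H]+O(k^{-1/2})$. Averaging over $k$ and passing to the weak limit gives $\E[\beta|H|^2]\le\E[\beta\,n(\Theta)]$, that is,
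\[
\E\big[\ind_B\big(\E[|H|^2|\Theta]-n(\Theta)\big)\big]\le0.
\]
As $t$ varies, the events $B$ form an algebra that generates a $\sigma$-field for which $\Theta$ is measurable, up to null sets. Hence $\E[|H|^2|\Theta]\le n(\Theta)$. Now apply Wald's two identities to \eqref{eq:add}, conditionally on $\Theta$. The first gives $\E[h|\Theta]=0$. The second gives $n(\Theta)\E[|h|^2|\Theta]=\E[|H|^2|\Theta]$, so $\E[|h|^2|\Theta]\le1$.

\medskip

\textit{Step 3: conclusion.} By optional stopping, $\E[c_k|U]=0$ and
\[
\gamma_\sigma=\E[M_k|U,Z_1]=\E[c_k+H_k(\Theta,Z_1)|U,Z_1].
\]
Thus $\gamma_\sigma-\E[H|U,Z_1]$ lies in the weak closure, hence in the norm closure, of the linear space of variables $\E[b(\Theta)|U,Z_1]$ with $b\in L^2$ and $\E[b|U]=0$. Bounded functions are dense among such $b$. So $\gamma_\sigma$ is an $L^2$ limit of variables $\E[b(\Theta)+\sum_{j\le\sigma}h(\Theta,Y_j)\,|\,U,Z_1]$ with $b$ bounded.

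It remains to make $h$ bounded. Project it on the ball of radius $R$ and recentre given $\Theta$, which yields $h_R$. A $1$-Lipschitz map does not increase the variance, so $\|h_R\|\le1$. Moreover, $\E[|h-h_R|^2|\Theta]$ is at most $1$ and tends to $0$, whence
\[
\E\Big|\sum_{j\le\sigma}(h-h_R)(\Theta,Y_j)\Big|^2=\E\big[n(\Theta)\,\E[|h-h_R|^2|\Theta]\big]\longrightarrow0.
\]
Since $\Theta$ is a function of $X$, the pair $(b,h_R)$ is a direction. Its score $g_\sigma$ is a function of $(U,Z_1)$, so it equals $\E[\ell_\sigma|U,Z_1]$ by Lemma \ref{lem:tail}.
\end{proof}

The direction in Lemma \ref{lem:key} depends on the rule. To obtain one that works for all rules, we use the following minimax theorem \cite{Fan}. Let $\mathcal Q$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal D$ a convex set. If $F:\mathcal Q\times\mathcal D\to\R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\inf_{\mathcal Q}\sup_{\mathcal D}F=\sup_{\mathcal D}\inf_{\mathcal Q}F$.

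\begin{proof}[Proof of item 1 of Theorem \ref{thm:main}]
In view of Proposition \ref{prop:dual}, only \eqref{eq:scores} remains. Scores of normalised directions belong to $\mathcal M$, which gives one inequality.

For the other, let $w=\E[f\cdot\gamma_2^*|U]$, so that $w^2\le2\E[|f|^2|U]$. By \eqref{eq:cond}, if $\gamma\in\mathcal M$ and $B\in\sigma(U)$, then $\ind_B\gamma+\ind_{B^c}\gamma^*\in\mathcal M$. The maximality of $\gamma^*$ therefore implies
\begin{equation}\label{eq:w}
w\ge\E[f\cdot\gamma_2|U]\quad\text{for all }\gamma\in\mathcal M,\qquad\text{and in particular }w\ge0.
\end{equation}

Let $\mathcal Q$ be the set of sequences $q_1\ge q_2\ge\dots\ge0$ such that $q_t$ is $\G_{t-1}$-measurable and $\sum_t\E[q_t|U]\le1$. Then $q_1\le1$, and $\mathcal Q$ is convex and compact for the product of the weak $L^2$ topologies. Each $q$ defines a rule $\tau=\#\{t:q_t>\omega\}$ with $\E[\tau|U]\le1$. Let $\mathcal D$ be the convex set of triples $\eta=(b,h,\lambda)$, where $(b,h)$ is a direction and $\lambda$ is a bounded function of $U$ with $\lambda\ge\E[|h|^2|X]$. Put
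\begin{align*}
J(q,\eta)&=\E\big[|g_\tau|^2+\lambda(1-\tau)\,\big|\,U\big]=\lambda+\sum_{t\ge1}\E\big[q_t(|g_t-g_{t-1}|^2-\lambda)\,\big|\,U\big],\\
F(q,\eta)&=2\E[f\cdot g_2]-\E[J(q,\eta)].
\end{align*}
The function $F$ is affine in $q$ and concave in $\eta$. By Lemma \ref{lem:tail}, $\E[J(q,\eta)]$ is the infimum over $r$ of
\[
\E[\lambda]+\sum_{t\le r}\E\big[q_t(|g_t-g_{t-1}|^2-\lambda)\big]+\E\big[q_{r+1}|\ell_r|^2\big],
\]
since these quantities dominate it and converge to it. Each is continuous in $q$, so $F$ is lower semicontinuous in $q$.

Fix $q$, with rule $\tau$, and let $w_k=w\wedge k$. Lemma \ref{lem:key} applied to $\tau\vee2$ gives directions with $\|h\|\le1$ for which $(g_2,g_\tau)$ approaches $(\gamma_2^*,\gamma_\tau^*)$ in $L^2$. With $\eta=(w_kb,w_kh,w_k^2)$ and \eqref{eq:cond}, we get
\[
\sup_\eta F(q,\eta)\ge2\E[w_kw]-\E\big[w_k^2(|\gamma_\tau^*|^2+1-\tau)\big]\ge\E[w_k^2].
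\]
Let $k\to\infty$ and apply the minimax theorem. For every $\varepsilon>0$, some $\eta=(b,h,\lambda)$ satisfies $\inf_qF(q,\eta)\ge\E[w^2]-\varepsilon$.

Let $J^*$ be the essential supremum of the family $(J(q,\eta))_q$, which is bounded by $\Gamma(g)+\lambda$. Elements of $\mathcal Q$ can be pasted along events of $\sigma(U)$, so this family is directed upwards and $\E[J^*]=\sup_q\E[J(q,\eta)]$. The choice $q=0$ gives $J^*\ge\lambda$. For a bounded rule $\tau$, the choice $q_t=\P(\tau\ge t|\G_{t-1})/\E[\tau|U]$, with $0/0=0$, gives $\E[|g_\tau|^2|U]\le J^*\E[\tau|U]$. Hence, with $R=(J^*+\varepsilon)^{1/2}$, the direction $(b,h)/R$ is normalised.

Set $v=\E[f\cdot g_2|U]/R$. Then $v_+\le w$ by \eqref{eq:w}, and
\[
\E[w^2]-2\varepsilon\le\E[2vR-R^2]\le\E[v_+^2].
\]
It follows that $\E[(w-v_+)^2]\le\E[w^2-v_+^2]\le2\varepsilon$. The normalised direction $\ind_{\{v>0\}}(b,h)/R$ has a score $g'$ with $\E[f\cdot g_2']=\E[v_+]\ge\sqrt V-\sqrt{2\varepsilon}$, which proves \eqref{eq:scores}.
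\end{proof}

\subsection{The lower bound over all designs}

Fix a normalised direction and write $\E_u$ for expectations under $P_u$. The likelihood ratio of one group on $\G_t$ is
\[
L_t(u)=\E\Big[(1+u\cdot b(X))\prod_{j\le t}(1+u\cdot h(X,Y_j))\,\Big|\,\G_t\Big].
\]
Let $g_t^u=\nabla\log L_t(u)$. We need to control the information rate near $u=0$, uniformly in the length of the rule.

\begin{lem}\label{lem:cont}
As $u\to0$, $\E_u|g_\tau^u|^2\le(1+o(1))\,\E_u[\tau]$ uniformly over bounded rules $\tau$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
The functions $b^u=b/(1+u\cdot b)$ and $h^u=h/(1+u\cdot h)$ form a direction at $P_u$. By Bayes' formula, its observed score is $g^u$; let $\ell^u$ be its complete score. For small $u$, both functions are bounded by a constant $C$, and $\E_u[|h^u|^2|X]\le1+O(|u|)$.

For fixed $r$ and $t\le r$, both $L_t(u)-1$ and $g_t^u-g_t$ are $O(|u|)$ in $L^\infty$, and $g_0^u=g_0=0$. Uniformly in $\tau$, therefore,
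\[
\E_u|g_{\tau\wedge r}^u|^2\le\E|g_{\tau\wedge r}|^2+O(|u|)\P(\tau\ge1)\le(1+O(|u|))\,\E_u[\tau\wedge r].
\]
For $r'<r$, we have $\ell_r^u=\ell_{r'}^u+(\ell_{\tau\wedge r}^u-\ell_{\tau\wedge r'}^u)$ on $\{\tau>r\}$. Markov's inequality and orthogonality of increments give
\[
\E_u\big[\ind_{\{\tau>r\}}|\ell_r^u|^2\big]\le2C^2(1+r')^2\,\frac{\E_u[\tau]}r+2C^2\,\E_u[\tau\wedge r-\tau\wedge r'].
\]
Fix an integer $m$, and set $r_0=1$ and $r_j=m(1+r_{j-1})^2$ for $1\le j\le m$. For any $\tau$ and $u$, some $j\le m$ satisfies $\E_u[\tau\wedge r_j-\tau\wedge r_{j-1}]\le\E_u[\tau]/m$. Apply Lemma \ref{lem:tail} under $P_u$ with $r=r_j$, and take $r'=r_{j-1}$. We obtain
\[
\E_u|g_\tau^u|^2\le\big(1+O(|u|)+4C^2/m\big)\E_u[\tau],
\]
where the $O(|u|)$ term depends on $m$ but not on $\tau$. Let $u\to0$ and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem \ref{thm:main}]
Consider a design of budget $N$, and let $\tau_i$ be the number of runs given to group $i$, so that $\sum_i\tau_i=N$. The event $\{\tau_i>t\}$ depends on group $i$ only through $U_i$ and its first $t$ outputs. Conditionally on the other groups and on the randomisation of the design, $\tau_i$ is thus a bounded rule.

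The law of $(U_i)_i$ does not depend on $u$. The groups being independent, the law of the next output of a group, given all the data so far, is its law given the past of that group alone. Under $P_{u/\sqrt N}$, the likelihood ratio of the data is therefore $\mathcal L_u=\prod_iL_{\tau_i}^{(i)}(u/\sqrt N)$, the superscript referring to the group. Its score is a sum of $N$ martingale differences, one per run. Regrouping their second moments by group and using Lemma \ref{lem:cont}, we get
\begin{equation}\label{eq:info}
\E_{u/\sqrt N}|\nabla_u\log\mathcal L_u|^2=\frac1N\sum_i\E_{u/\sqrt N}\big|g_{\tau_i}^{u/\sqrt N,(i)}\big|^2\le1+o(1),
\end{equation}
uniformly in $u\in[-A,A]^d$ and in the design.

By \eqref{eq:expand}, $\sqrt N(S(P_{u/\sqrt N})-S(P))=\dot Su+O(N^{-1/2})$ with $\dot S=\E[fg_2^\top]$. Draw $u$ from the density $\varpi(u)=\prod_jA^{-1}\cos^2(\pi u_j/(2A))$ on $[-A,A]^d$, for which $\E|\nabla\log\varpi|^2=d\pi^2/A^2$. Let $R$ be the projection of $\sqrt N(\widehat S_N-S(P))$ on the compact convex set $\dot S[-A,A]^d$, and let $C$ be the squared diameter of this set. The function $\mathcal L_u$ is a polynomial in $u$ with bounded coefficients, and $\varpi$ vanishes on the boundary. Integration by parts under the joint law of $u$ and the data gives
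\[
\E\big[(R-\dot Su)\cdot\nabla_u\log(\varpi(u)\mathcal L_u)\big]=\tr\dot S=\E[f\cdot g_2].
\]
The scores of $\varpi$ and $\mathcal L_u$ are orthogonal. By the Cauchy-Schwarz inequality and \eqref{eq:info},
\[
\E|R-\dot Su|^2\ge\frac{(\E[f\cdot g_2])^2}{1+o(1)+d\pi^2/A^2}.
\]
On the other hand, $|R-\dot Su|^2\le\min(|\sqrt N(\widehat S_N-S(P))-\dot Su|^2,C)$. Since $x\mapsto\min(|x|^2,C)$ is Lipschitz, this differs from the loss in \eqref{eq:lam} by $O(N^{-1/2})$. It remains to choose a nearly optimal direction in \eqref{eq:scores} and then $A$ large.
\end{proof}

\begin{rem}\label{rem:fixed}
Suppose that $U$ is constant and that the $\tau_i$ are chosen before any output is seen. For any direction, the left-hand side of \eqref{eq:info} is then at most $\E|b|^2+\E|h|^2+o(1)$, as one sees by bounding observed scores by complete scores. Since $\E[f\cdot g_2]=\E[a\cdot b]+\E[e\cdot h]$, the same proof gives the lower bound $\VGD$ for such designs.
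\end{rem}

\section{Comparison with the Pick-Freeze and Given-Data settings}\label{sec:compare}

\subsection{Explicit bounds}

\begin{prop}\label{prop:explicit}
Let $\bar a=a-\E[a|U]$ and $R=(\E[|\bar a|^2|U]+\E[s|U]^2)^{1/2}$. Then
\[
(\E[R])^2\le V\le\inf_{r\ge2}\Big\{r\,\E|a|^2+\E[s^2]+\frac{2\zeta}{r-1}\Big\}\le\VPF.
\]
Moreover, $V=(\E[s])^2$ if and only if $\bar a=0$ almost surely.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
For the upper bounds, take $\tau=r$ and $T=\Sym_rf$ in \eqref{eq:primal}. The Hoeffding decomposition gives $\E|T|^2=\E|a|^2+\E[s^2]/r+2\zeta/(r(r-1))$.

For the lower bound, let $b=\bar a/R$ and $h=\E[s|U]\,e/(Rs)$, with $0/0=0$, and define $\ell$ and $g$ as for a direction. For a bounded rule $\tau$,
\[
\E[|g_\tau|^2|U]\le\E[\ind_{\{\tau\ge1\}}|\ell_\tau|^2|U]\le\big(\E[|b|^2|U]+\E[s|U]^2/R^2\big)\E[\tau|U]\le\E[\tau|U].
\]
So $g\in\mathcal M$, and $\E[f\cdot g_2]=\E[\bar a\cdot b]+\E[e\cdot h]=\E[R]$.

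If $\bar a$ is not almost surely zero, then $\E[R]>\E[s]$. If $\bar a=0$, then $\E[R]=\E[s]$, and every normalised direction has $|\E[f\cdot g_2]|=|\E[e\cdot h]|\le\E[s]$. We conclude by \eqref{eq:scores}.
\end{proof}

When $U=X$, we recover the familiar value $(\E[s])^2\le\VGD$ of the Neyman allocation (compare \cite{Armstrong}). The proposition shows exactly when this value ceases to be the bound. For constant $U$, it gives $V\ge(\E[s])^2+\E|a|^2$.

\paragraph{A multiplicative code}
Let $U$ be constant and $Y=XW$, where $W\sim\mathcal N(1,1)$ and $X$ is centred, with unit variance and a moment of order larger than four. The Sobol' index is $1/2$ and $f(y,y')=yy'/2-(y^2+y'^2)/8$. With $\bar W_t=W_t-1$, we find
\[
a=0,\qquad e(X,Y_1)=\tfrac14X^2(1+2\bar W_1-\bar W_1^2),\qquad f^\circ=\tfrac12X^2\bar W_1\bar W_2.
\]
Hence $s^2=3X^4/8$ and $\zeta=\E[X^4]/4$, so that
\[
V=\tfrac38,\qquad\VGD=\tfrac38\,\E[X^4],\qquad\VPF=\tfrac78\,\E[X^4].
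\]
Both $\VGD/V$ and $\VPF/V$ can be arbitrarily large. By Remark \ref{rem:fixed}, so can the gain over all designs whose numbers of replications are fixed in advance.

\subsection{When two runs per input are not optimal}

\begin{prop}\label{prop:PF}
Let $U$ be constant and $d=1$. If $V=\VPF>0$, then $\E[a^2]\ge\zeta$ and $\Var(f|Y_1)\ge\E[f^2]/2$ almost surely.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:PF}]
The first claim follows by comparing $r=2$ and $r=3$ in Proposition \ref{prop:explicit}. Next, $\E[f\gamma_2^*]=(2\E[f^2])^{1/2}$ and $\E[(\gamma_2^*)^2]\le2$ force $\gamma_2^*=(2/\E[f^2])^{1/2}f$. For $B\in\sigma(Y_1)$, let $\tau=1$ on $B$ and $\tau=2$ otherwise. Then
\[
2-\E[\ind_B\Var(\gamma_2^*|Y_1)]=\E[(\gamma_\tau^*)^2]\le\E[\tau]=2-\P(B),
\]
so $\Var(\gamma_2^*|Y_1)\ge1$.
\end{proof}

\paragraph{Linear Gaussian codes}
Suppose that $(Y_1,Y_2)$ is Gaussian with correlation $\rho\in(0,1)$, and take standard margins without loss of generality. For the Sobol' index, $f=Y_1Y_2-\rho(Y_1^2+Y_2^2)/2$ and
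\[
\E[f^2]=(1-\rho^2)^2,\qquad\Var(f|Y_1)=(1-\rho^2)^2\big((1-\rho^2)Y_1^2+\rho^2/2\big).
\]
The second condition of Proposition \ref{prop:PF} fails on $\{Y_1^2<1/2\}$.

For the Cramér-von Mises index, $f(y,y')$ is a non-zero multiple of $\P(Y\ge y\vee y')$, plus bounded continuous functions of $y$ and of $y'$ that have limits at $-\infty$. Thus $f$ is continuous and non-constant, so $\E[f^2]>0$. Given $Y_1=y\to-\infty$, the output $Y_2$ tends to $-\infty$ in probability, so $\Var(f|Y_1=y)\to0$ and the condition fails again. Hence $V<\VPF$ for both indices and every $\rho\in(0,1)$.

\subsection{Observed inputs and uniform guarantees}

The bound for constant $U$ also governs experiments in which inputs are observed and chosen freely, as soon as the guarantee must not depend on how the inputs are labelled. Let the input be uniform on $[0,1]$. For $P\in\mathcal P$, let $\mathcal C(P)$ be the set of kernels $K'$ on $[0,1]$ such that $K'_x$, for uniform $x$, has the same distribution as $K_X$ under $P$. This set is non-empty and all its elements have index $S(P)$. A \textit{free design} runs the code at $N$ sequentially chosen points of $[0,1]$.

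\begin{prop}\label{prop:free}
Let $\mathcal P_0\subset\mathcal P$. For every $N$ and every bounded loss, the minimax risk of free designs over $\bigcup_{P\in\mathcal P_0}\mathcal C(P)$ equals the minimax risk over $\mathcal P_0$ of the designs with constant $U$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:free}]
A design with constant $U$ can be run with uniform inputs, and its risk is the same throughout $\mathcal C(P)$. This gives one inequality.

Conversely, turn a free design into a design with constant $U$ by attaching a new group to each new point it asks for. Fix $P$ and $K'\in\mathcal C(P)$. With i.i.d.\ uniform $R_0,R_1,\dots$, let $K_x^n$ be $K'$ evaluated at the fractional part of $nx+R_{\lfloor nx\rfloor}$. Every realisation of $K^n$ belongs to $\mathcal C(P)$. As long as distinct requested points have distinct values of $\lfloor nx\rfloor$, the kernels met under $K^n$ are independent copies of $K_X$, so the two experiments can be coupled to agree. The experiment with constant $U$ does not depend on $n$ and requests finitely many points. The coupling therefore fails with probability tending to $0$ as $n\to\infty$. The risk at $P$ of the new design is thus a limit of averages of risks of the free design over $\mathcal C(P)$.
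\end{proof}

\section{Asymptotically efficient estimators}\label{sec:estim}

The optimal rule depends on $P$, and we assume no regularity that would give a rate for learning it. We therefore select it from a countable family of schemes, each of which is exactly unbiased under every model. The weighting below is the usual one for randomly truncated simulations (see, e.g., \cite{RG}).

\subsection{A countable family of unbiased schemes}

A \textit{scheme} consists of an integer $r\ge2$, functions $1\ge q_1\ge\dots\ge q_r>0$, where $q_t$ depends on $(U,Y_1,\dots,Y_{t-1})$, and $\R^d$-valued functions $T_0,\dots,T_r$, where $T_t$ depends on $(U,Y_1,\dots,Y_t)$. Each function must take finitely many values, with rational coordinates, on sets of a fixed countable algebra generating the Borel sets. There are countably many schemes.

Put $q_0=1$, $q_{r+1}=0$ and $\alpha_t=q_t-q_{t+1}$. Applied to a group and to a function $\varphi$ of a pair, the scheme makes $\tau=\#\{t\ge1:q_t>\omega\}$ runs and returns
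\begin{equation}\label{eq:scheme}
T[\varphi]=T_\tau+\frac{\ind_{\{\tau=r\}}}{q_r}\,\Sym_r\Big(\varphi(Y_1,Y_2)-\sum_{t=0}^r\alpha_tT_t\Big).
\end{equation}
Since $\P(\tau=t|\G_r)=\alpha_t$, the pair $(\tau,T[\varphi])$ is unbiased for $\varphi$. In particular $\E[T[\varphi]]=\E[\varphi(Y_1,Y_2)]$ under every model for which $\varphi$ is square-integrable. Number the schemes by $j\ge1$, and let $c_j=\E[\tau^j]$ and $v_j=c_j\,\E|T^j[f]|^2$.

\begin{lem}\label{lem:dense}
For every $P\in\mathcal P$, we have $\inf_jv_j=V$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
By \eqref{eq:primal}, $v_j\ge V$. Conversely, let $(\tau,T)$ be unbiased for $f$, with horizon $r\ge2$. The variables $D_t=\E[T\ind_{\{\tau=t\}}|\G_r]$ and $\alpha_t'=\P(\tau=t|\G_r)$ are $\G_t$-measurable, and $\sum_t\E[|D_t|^2/\alpha_t']\le\E|T|^2$ by the Cauchy-Schwarz inequality. For $\delta\in(0,1)$, set
\[
\alpha_t=(1-\delta)\alpha_t'+\frac\delta{r+1},\qquad q_t=1-\sum_{i<t}\alpha_i,\qquad T_t=D_t/\alpha_t.
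\]
For these functions and $\varphi=f$, the second term of \eqref{eq:scheme} vanishes almost surely. The mean number of runs is at most $\E[\tau]+\delta r$, and the second moment is at most $\E|T|^2/(1-\delta)$.

Now approximate the $T_t$ in $L^2$, and the $q_t$ almost surely, by functions of the required form. By truncation and successive minima, the $q_t$ can be kept non-increasing in $t$, at most $1$, and above a fixed positive rational number. Both $\sum_{t\ge1}\E[q_t]$ and $\E|T[f]|^2$ then converge. It remains to let $\delta\to0$.
\end{proof}

For each scheme, \eqref{eq:scheme} provides a known constant $C_j\ge j$ such that, under every model and for every $p\ge2$, the horizon $r$ is at most $C_j$ and
\begin{equation}\label{eq:Cj}
c_j\ge1/C_j,\qquad\|T^j[\varphi]\|_p\le C_j(1+\|\varphi\|_p),\qquad\|T^j[\varphi]-T^j[\varphi']\|_2\le C_j\|\varphi-\varphi'\|_2.
\end{equation}

\subsection{The procedure}

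Let $m=\lfloor N^{3/4}\rfloor$ and $\mathcal J_N=\{j:C_j\le\log N\}$. This set has at most $\log N$ elements and eventually contains any given $j$. Each of the following stages uses new groups.
\begin{enumerate}
\item Observe $m$ Pick-Freeze pairs. Let $\widehat\mu$ be their U-statistic with kernel $\kappa$, and $\widehat\kappa(\xi)$ their U-statistic of order $\nu-1$ with kernel $\kappa(\xi,\cdot)$. Set $\widehat f=\nu\,\Phi'(\widehat\mu)(\widehat\kappa-\widehat\mu)$.
\item Apply each scheme $j\in\mathcal J_N$ to $m$ groups. Let $\widehat c_j$ be the average number of runs, and $\widehat v_j$ the product of $\widehat c_j$ and the average of $|T^j[\widehat f]|^2$. Let $\hat\jmath$ minimise $\widehat v_j$.
\item Apply scheme $\hat\jmath$ to $n=\lfloor(N-N^{7/8})/\widehat c_{\hat\jmath}\rfloor$ groups, and return
\[
\widehat S_N=\Phi(\widehat\mu)+\frac1n\sum_{i=1}^nT^{\hat\jmath,(i)}[\widehat f],\qquad\widehat V_N=\widehat v_{\hat\jmath}.
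\]
\end{enumerate}
If one of these quantities is undefined, or if an $(N+1)$-th run is requested, the procedure stops and returns $0$. Runs left over at the end are ignored.

\begin{proof}[Proof of item 3 of Theorem \ref{thm:main}]
We may assume $2<p\le3$. Let $P'=P_{u_N/\sqrt N}$. The law under $P'$ of a group with at most $\log N$ outputs has density $1+O(N^{-1/2}\log N)$ with respect to its law under $P$. The first two stages involve $O(m\log N)$ groups, so the squared Hellinger distance between their laws under $P$ and $P'$ is $O(m\log^3N/N)=o(1)$. These two stages can therefore be studied under $P$. Below, $P\varphi$ and $P'\varphi$ denote integrals against the pair laws, and norms are taken under $P^{(2)}$.

\medskip

\textit{First stage.} Let $\kappa_1(\xi)=\E[\kappa(\xi,\xi_2,\dots,\xi_\nu)]$. The variance bound for U-statistics and Jensen's inequality give $\E\|\widehat\kappa-\kappa_1\|_2^2=O(1/m)$ and $\E\|\widehat\kappa\|_p^p\le\E|\kappa|^p$. Let $\Delta=m^{-1}\sum_{i\le m}\kappa_1(\xi_i)-\mu(P)$. By Hoeffding's decomposition,
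\[
\widehat\mu=\mu(P)+\nu\Delta+O_\P(1/m),\qquad P\widehat\kappa=\mu(P)+(\nu-1)\Delta+O_\P(1/m).
\]
Consequently,
\begin{equation}\label{eq:fhat}
\|\widehat f-f\|_2=O_\P(m^{-1/2}),\qquad\|\widehat f\|_p=O_\P(1),
\end{equation}
and $P\widehat f=\Phi'(\widehat\mu)(\mu(P)-\widehat\mu)+O_\P(1/m)$. Taylor's formula then gives $\Phi(\widehat\mu)+P\widehat f=S(P)+O_\P(1/m)$. Furthermore, $(P'-P)(\widehat f-f)=O_\P((Nm)^{-1/2})$, and $(P'-P)f=S(P')-S(P)+O(1/N)$ by \eqref{eq:expand}. Adding these relations yields
\begin{equation}\label{eq:bias}
\Phi(\widehat\mu)+P'\widehat f=S(P')+o_\P(N^{-1/2}).
\end{equation}

\textit{Second stage.} By Chebyshev's inequality, $\max_{j\in\mathcal J_N}|\widehat c_j-c_j|=O_\P(m^{-1/2}\log^2N)$. The inequality of \cite{vBE} states that $\E|\sum_iR_i|^\alpha\le2\sum_i\E|R_i|^\alpha$ for independent centred variables and $1\le\alpha\le2$. Apply it with $\alpha=p/2$, conditionally on the first stage. By \eqref{eq:Cj} and \eqref{eq:fhat}, the averages of $|T^j[\widehat f]|^2$ differ from $\E|T^j[f]|^2$ by $O_\P(N^{-\delta})$ for some $\delta>0$, uniformly in $j\in\mathcal J_N$. Hence $\max_{j\in\mathcal J_N}|\widehat v_j-v_j|\to0$ in probability. By Lemma \ref{lem:dense}, both $v_{\hat\jmath}$ and $\widehat V_N$ tend to $V$ in probability.

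\medskip

\textit{Third stage.} We work under $P'$, conditionally on the first two stages. The bound on $\widehat c_{\hat\jmath}-c_{\hat\jmath}$, the density bound above and Chebyshev's inequality show that this stage requests $N-N^{7/8}+O_\P(N^{2/3})$ runs, and that $nc_{\hat\jmath}/N\to1$ in probability. The first two stages use $O(m\log^2N)=o(N^{7/8})$ runs. The budget is thus respected with probability tending to one, and we may study the procedure without interruption.

The $n$ terms of the average are i.i.d.\ with mean $P'\widehat f=O_\P(m^{-1/2})$. By \eqref{eq:Cj}, \eqref{eq:fhat} and the density bound, $N/n$ times their covariance matrix differs by $o_\P(1)$ from the matrix $c_j\E[T^j[f]T^j[f]^\top]$ evaluated at $j=\hat\jmath$. By \eqref{eq:cov}, the latter tends to $\Sigma$ in probability. Finally,
\[
N^{p/2}\,n^{1-p}\,\E_{P'}\big|T^{\hat\jmath}[\widehat f]-P'\widehat f\big|^p=O_\P\big(N^{1-p/2}(\log N)^{2p}\big)=o_\P(1).
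\]
Lyapunov's theorem shows that the centred average, multiplied by $\sqrt N$, converges in law to $\mathcal N(0,\Sigma)$. Together with \eqref{eq:bias} and $\tr\Sigma=\sqrt V\,\E[f\cdot\gamma_2^*]=V$, this completes the proof.
\end{proof}

\begin{rem}
The result is asymptotic, and the procedure is meant to show that $V$ is attainable. No claim is made about its behaviour for moderate budgets. Designs that observe or reuse the values of $W$ form a different experiment and are not covered by the lower bound.
\end{rem}

\end{document}
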